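# Regular Partitions Are Unique up to Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph can have Szemerédi partitions that look nothing alike, so it is unclear whether the communities, features and link probabilities read off one of them belong to the graph. We show that over-partitioning is the only source of this ambiguity. Let $\eta=\epsilon^{C/\epsilon^2}$. Every graph has a single matrix $W^*$ such that the parts of **any** $\eta$-regular partition can be merged into an $\epsilon$-regular partition whose density matrix is within $\epsilon$ of $W^*$ in $L^2$. The merged partition has no more parts than the smallest $\eta$-regular partition, and its part-wise feature means are also determined up to $\epsilon$. No generative model is assumed, irregular pairs are allowed, and $\eta$ does not depend on the number of parts. We further show that: (1) the best possible $\eta$ is $\exp(-\epsilon^{-2+o(1)})$, and (2) agreement of vertex labels, rather than of densities, would require a tower-type loss.

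## 1 Introduction

A summary of relational data is useful only if it describes the data, and not the algorithm that produced it. Szemerédi's regularity lemma (Szemerédi, 1978) summarizes every dense graph by a block model, and such summaries have been used for clustering and pattern recognition (Sárközy et al., 2012; Pelillo et al., 2017). Xu, Ni and Zhu (2020) proposed taking a regular partition as a black box, merging its parts into communities, and using densities and part-wise means for link prediction and feature extraction. Their guarantee for the merging step concerns $\epsilon$-regular partitions with no irregular pairs. It assumes a stochastic block model whose separability condition permits fewer than $1/(2\epsilon)$ communities. The question behind their proposal makes sense for every graph: after merging, do all regular partitions tell the same story?

Without merging they do not. In the closest earlier work, Alon, Shapira and Stav (2009) constructed graphs with two regular partitions of the same order $k$ whose density matrices are far from isomorphic. They also proved uniqueness when the regularity parameter is polynomially small in $k$. Comparisons through graph limits (Borgs et al., 2008) likewise fix a partition and take the error small in terms of its order. That order can be a tower of height $\Theta(\epsilon^{-2})$ (Gowers, 1997; Fox and Lovász, 2017). There are algorithms that find a small regular partition when one exists (Fischer et al., 2010; Fox et al., 2017), but they do not compare different outputs.

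In this paper, we answer the question affirmatively for all graphs. Theorem 1 shows that all $\eta$-regular partitions merge into $\epsilon$-regular partitions with nearly the same densities and feature means, once $\log(1/\eta)\ge C\epsilon^{-2}\log(1/\epsilon)$. For $\log(1/\eta)\ge C\epsilon^{-4}$, the common answer can also be made invariant under all automorphisms. Theorem 2 shows that $\log(1/\eta)\ge c\,\epsilon^{-2}/\log^2(1/\epsilon)$ is necessary, even for two partitions.

Theorem 1 is an analogue, for Szemerédi partitions, of the existence of a coarsest equitable partition, and we borrow the use of commutation from that theory (Ramana et al., 1994). The proof also uses dual functions (Green and Tao, 2008), an energy pigeonhole over separated scales (Tao, 2006), and the fact that a Laplacian resolvent is an average over random spanning forests (Avena and Gaudillière, 2018; Pilavcı et al., 2021). The main new steps are the four-cycle estimate in Lemma 2 and its transfer to an actual partition in Lemma 4.

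Section 2 constructs a smoother from several regular partitions. Section 3 turns it into a merging rule and proves the main theorem. Section 4 derives consequences for features, links and communities, and Section 5 proves the lower bounds.

## 2 A Common Smoother for Regular Partitions

In this section, we smooth a graph along several regular partitions at once, and show that what the smoothing removes is quasirandom. The overall scheme is

$$Q_1,\dots,Q_s\xrightarrow{\text{Laplacian}}\Delta\xrightarrow{\text{resolvent}}X_TW\xrightarrow{\text{spanning forest}}\text{merged partition}.$$

A *weighted graph* is a symmetric function $W:V^2\to[0,1]$ on a finite probability space $(V,\mu)$ with full support. For a simple graph, $\mu$ is uniform and $W$ is the adjacency matrix. Averages and norms are taken with respect to $\mu$ or $\mu\times\mu$, and $\|\cdot\|$ is the $L^2$ norm. Implied constants are absolute.

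We identify a partition $P$ of $V$ with the orthogonal projection that averages over its parts. For a kernel $F:V^2\to\mathbb R$ and a self-adjoint operator $X$, we write $XF$ and $FX$ for $X$ applied in the first and second variable. Put $F_P=PFP$, so that $W_P(x,y)$ is the edge density between the parts of $x$ and $y$. Operators act coordinatewise on vector-valued functions, and a kernel is regarded as the function $x\mapsto F(x,\cdot)$. Let

$$\|F\|_{\Box,P}:=\sum_{A,B\in P}\ \max_{A'\subset A,\,B'\subset B}\big|\mathbb E[F\,\mathbb 1_{A'\times B'}]\big|.$$

**Definition 1.** *A partition $P$ is $\eta$-regular if its irregularity $\|W-W_P\|_{\Box,P}$ is at most $\eta$. A merging of $P$ is a partition whose parts are unions of parts of $P$.*

This is the form of regularity used in (Fox and Lovász, 2017), and parts may have different sizes. A classically $\eta$-regular equipartition is $O(\eta)$-regular in this sense. Conversely, in an $\eta^4$-regular partition, the pairs that are not classically $\eta$-regular have total measure at most $\eta$.

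If $R$ is a merging of $P$, the triangle inequality gives

$$\|F\|_{\Box,R}\le\|F\|_{\Box,P}\le\|F\|_1.\tag{1}$$

Splitting test functions into positive and negative parts gives, for any functions $g_A:V\to[-1,1]$,

$$\sum_{A,B\in P}\mu(A)\mu(B)\,\mathbb E_{x\in A}\big|\mathbb E_{y\in B}F(x,y)g_A(y)\big|\le4\|F\|_{\Box,P}.\tag{2}$$

If $|F|\le1$, then (2) also holds with the absolute value squared. Hence an $\eta$-regular $P$ satisfies $\|WP-W_P\|\le2\sqrt\eta$, and by symmetry

$$\|WP-PW\|\le4\sqrt\eta.\tag{3}$$

Now fix a list of partitions $Q_1,\dots,Q_s$, with repetitions allowed, and define

$$\Delta:=\sum_{i=1}^s(I-Q_i),\qquad \mathcal E(g):=\langle g,\Delta g\rangle=\sum_{i=1}^s\|g-Q_ig\|^2.$$

For $t>0$ and a subspace $\mathcal H\subset L^2(V)$, let $X_t^{\mathcal H}f$ be the minimizer of $\|f-g\|^2+t\mathcal E(g)$ over $g\in\mathcal H$. For $\mathcal H=L^2(V)$ this operator is $X_t:=(I+t\Delta)^{-1}$.

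**Lemma 1.** *The operator $X=X_t^{\mathcal H}$ is self-adjoint and has the following properties.*

- *(a) $0\preceq X\preceq I$. Moreover, $X$ decreases in this order when $t$ grows, the list is extended, or $\mathcal H$ shrinks.*
- *(b) $\mathcal E(Xf)\le\|f\|^2/t$. In particular, $\|(I-Q_i)X\|_{\rm op}\le t^{-1/2}$.*
- *(c) If $0\preceq X'\preceq X$, then $\|Xf-X'f\|^2\le\langle f,(X-X')f\rangle$.*
- *(d) If $\mathcal H$ consists of the functions constant on the parts of some partition, then $X$ is a Markov operator.*

*Proof.* With $\Pi$ the projection onto $\mathcal H$, the normal equations give $X=\Pi(I+t\Pi\Delta\Pi)^{-1}\Pi$. They also show that $g=Xf$ satisfies $\|g\|^2+t\mathcal E(g)=\langle f,g\rangle$. So the minimum value is $\langle f,(I-X)f\rangle$, and (a) and (b) follow. Part (c) holds because $Z^2\preceq Z$ whenever $0\preceq Z\preceq I$. For (d), truncating $g$ to $[\min f,\max f]$ does not increase the objective. □

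For the rest of the section, suppose that every $Q_i$ is $\eta$-regular, that $1\le t\le u\le T$, and that $\eta\le1/(16s^2T^3)$. Put

$$M:=X_TW,\qquad F:=W-M,\qquad H:=W-X_tW.$$

By Lemma 1(d), $|F|,|H|\le1$. For a Markov operator $Y$, write $x'\sim Y(x)$ for one step of its chain from $x$. With $f_{yy'}(x):=H(x,y)F(x,y')$, define the four-cycle count

$$\Gamma(Y):=\mathbb E_y\,\mathbb E_{y'\sim Y(y)}\langle f_{yy'},Yf_{yy'}\rangle.$$

**Lemma 2.** *We have $\|M-M^\top\|\le T^{-1/2}$. If $Y$ is a self-adjoint Markov operator with $\|(I-Q_i)Y\|_{\rm op}\le u^{-1/2}$ for every $i$, then*

$$\Gamma(Y)\le6\sqrt{st/u}.$$

*Proof.* Since $M-M^\top=TX_T(W\Delta-\Delta W)X_T$, inequality (3) gives $\|M-M^\top\|\le4sT\sqrt\eta\le T^{-1/2}$.

Fix $Q=Q_i$. Lemma 1(b) gives $\|M-QM\|\le T^{-1/2}$, and transposition then gives $\|M-MQ\|\le2T^{-1/2}$. Thus

$$\|M-M_Q\|\le3T^{-1/2}.\tag{4}$$

For Markov operators $Y_1,Y_2$, define the dual function

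$$D_{Y_1,Y_2}(x,y):=\mathbb E_{x'\sim Y_1(x)}\mathbb E_{y'\sim Y_2(y)}\,F(x,y')F(x',y')H(x',y).$$

With $D=D_{Y,Y}$ we have $\Gamma(Y)=\langle H,D\rangle$. We claim that $\|D-QD\|\le6u^{-1/2}$.

First, the dual function can be written in two ways:

$$\begin{aligned}D_{Y_1,Y_2}(x,y)&=\mathbb E_{y'\sim Y_2(y)}\,F(x,y')\,(Y_1f_{yy'})(x)\\&=\mathbb E_{x'\sim Y_1(x)}\,H(x',y)\,\big(Y_2[F(x,\cdot)F(x',\cdot)]\big)(y).\end{aligned}$$

By Jensen's inequality, changing either operator by $\tau$ in operator norm therefore changes the dual function by at most $\tau$ in $L^2$. So $D':=D_{QY,\,YQ}$ satisfies $\|D-D'\|\le2u^{-1/2}$.

In $D'$, the law of $x'$ depends only on the $Q$-part of $x$. The point $y'$ is drawn according to $\mu$ from the $Q$-part $B$ of a point $z\sim Y(y)$. Let $D''$ be obtained from $D'$ by replacing the single factor $F(x,y')$ with $F_Q(x,y')$. Then $QD''=D''$, and Jensen's inequality gives

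$$\|D'-D''\|^2\le\mathbb E_{x,x',B}\Big(\mathbb E_{y'\in B}(F-F_Q)(x,y')F(x',y')\Big)^2.$$

Here $B$ has probability $\mu(B)$ and is independent of $(x,x')$. Given the part $A$ of $x$, the points $x$ and $x'$ are independent, so (2) applies with $g_A=F(x',\cdot)$. Write $F-F_Q=(W-W_Q)-(M-M_Q)$. Using the squared form of (2) for the first term and (4) for the second, we get

$$\|D'-D''\|\le2\sqrt\eta+3T^{-1/2}\le4u^{-1/2}.$$

Since $\|D-QD\|\le\|D-D''\|$, the claim follows. Hence $\mathcal E(D)\le36s/u$.

Finally, $H=t\Delta X_tW$, so Cauchy–Schwarz and Lemma 1(b) give

$$\Gamma(Y)=t\langle\Delta X_tW,D\rangle\le t\,\mathcal E(X_tW)^{1/2}\mathcal E(D)^{1/2}\le6\sqrt{st/u}.$$

□

The next lemma converts a four-cycle count into regularity. For nonempty $A,B\subset V$, let

$$\gamma(A,B):=\mathbb E_{y,y'\in B}\big(\mathbb E_{x\in A}f_{yy'}(x)\big)^2.$$

**Lemma 3.** *Give $A$ and $B$ their conditional probability measures, and let $\delta>0$. On $A\times B$ we can write $F=F'+F''$, where $F''$ has norm at most $\delta$ as an integral operator and*

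$$\mathbb E_{A\times B}(F')^2\le2\,\mathbb E_{A\times B}(F-H)^2+2\gamma(A,B)/\delta^2.$$

*Proof.* Regard $F$ and $H$ as operators $L^2(B)\to L^2(A)$. Then $\gamma(A,B)=\|F^\top H\|_{\rm HS}^2$. Let $\Pi$ project onto the left singular vectors of $F$ with singular value greater than $\delta$, and put $F'=\Pi F$. Since $\Pi\preceq FF^\top/\delta^2$, we have $\|\Pi H\|_{\rm HS}^2\le\gamma(A,B)/\delta^2$. Now use $F'=\Pi(F-H)+\Pi H$. □

## 3 Community Detection via Spanning Forests

The operators of Section 2 are not partitions. In this section, we round them to a merging of a given partition $P$, and then choose one list that serves all $P$ at once.

For distinct parts $p,p'\in P$, put

$$c_{pp'}:=u\sum_{i=1}^s\sum_{A\in Q_i}\frac{\mu(p\cap A)\mu(p'\cap A)}{\mu(A)}.$$

Then $u\mathcal E(g)=\sum_{\{p,p'\}}c_{pp'}(g(p)-g(p'))^2$ whenever $Pg=g$.

Form a network on $P\cup\{o\}$ with weight $c_{pp'}$ on the edge $pp'$ and weight $\mu(p)$ on the *root edge* $po$. Choose a spanning tree with probability proportional to the product of its weights. Delete $o$ and merge the parts in each component. We call the resulting partition $R$ the *forest merging* of $P$.

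Each component has one part adjacent to $o$, called its root. Given the edges within the components, each root is chosen from its component with probability proportional to $\mu$.

We use the following theorem (Wilson, 1996). In the weighted random spanning tree of a finite connected network, the path from $p$ to $o$ is distributed as the loop erasure of the weighted random walk from $p$ stopped at $o$. The identity $\mathbb ER=Y$ below is in (Pilavcı et al., 2021); we also need its version with a boundary.

**Lemma 4.** *Let $Y=X_u^{\mathcal H}$, where $\mathcal H$ is the range of $P$. Then $\mathbb ER=Y$, and*

$$\mathbb E\sum_{A,B\in R,\ A\ne B}\mu(A)\mu(B)\gamma(A,B)\le\Gamma(Y).$$

*Proof.* For a set of parts $\partial\subset P$, identify $\partial$ with $o$, keeping parallel edges, and take the random spanning tree of the new network. Let $R^\partial$ be the operator that averages over each component attached to $o$ by a root edge, and returns zero elsewhere.

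Let $f\in\mathcal H$ and $g=\mathbb ER^\partial f$. By Wilson's theorem, $g(p)$ is the expected payoff of the walk from $p$. The payoff is $f(p')$ if the last step is the root edge $p'o$, and zero otherwise. Thus $g=0$ on $\partial$, and

$$\Big(\mu(p)+\sum_{p'}c_{pp'}\Big)g(p)=\mu(p)f(p)+\sum_{p'}c_{pp'}g(p')\qquad(p\notin\partial).$$

These are the normal equations for $X_u^{\mathcal H_\partial}f$, where $\mathcal H_\partial$ consists of the functions in $\mathcal H$ that vanish on $\partial$. Both operators vanish on $\mathcal H^\perp$. Therefore

$$\mathbb ER^\partial=X_u^{\mathcal H_\partial}\preceq Y,\tag{5}$$

with equality when $\partial$ is empty.

Now fix $y$, and draw $y'$ according to $\mu$ from the root of the component of $y$. Given $R$, the point $y'$ is distributed according to $\mu$ on the $R$-part of $y$. So $y'\sim Y(y)$ unconditionally, and the expectation in the lemma equals

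$$\mathbb E_y\,\mathbb E\sum_{A\in R,\ y\notin A}\mu(A)\big(\mathbb E_Af_{yy'}\big)^2.$$

Condition on $y'$ and on the tree path from the part of $y$ to $o$. Let $\partial$ be the set of parts on this path. The remaining edges form a random spanning tree of the network with $\partial$ identified with $o$, and the inner sum is $\langle f_{yy'},R^\partial f_{yy'}\rangle$. By (5), its conditional expectation is at most $\langle f_{yy'},Yf_{yy'}\rangle$. □

Let $\Phi:V\to\mathbb R^d$ be vertex features with $\|\Phi\|\le1$. The dimension is arbitrary, and $\Phi=0$ is allowed. Put $U(x):=(W(x,\cdot),\Phi(x))$, so that $\|U\|^2\le2$.

**Algorithm 1: Merging a Regular Partition**

> **Input:** a list $Q_1,\dots,Q_s$ containing $P$ and a partition $P^*$ with $k$ parts; parameters $t\ge1$ and $0<\delta\le1/2$.
>
> 1. Set $u=st\delta^{-8}$ and $T=s^2t\delta^{-10}$.
> 2. Sample the forest merging $R$ of $P$.
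> 3. For each part of $R$, choose the value of $P^*X_TU$ nearest to the value of $RU$ on that part.
> 4. Merge the parts that made the same choice.
>
> **Result:** a merging $S$ of $P$ with at most $k$ parts.

**Proposition 1.** *Suppose that all $Q_i$ are $\eta$-regular, that $\eta\le1/(16s^2T^3)$, and that $\langle U,(X_t-X_T)U\rangle\le\delta^2$. Then, with probability at least $1/2$, the partition $S$ is $O(\delta)$-regular and*

$$\|W_S-X_TW\|+\|S\Phi-X_T\Phi\|=O(\delta).$$

*Proof.* Put $\bar U=X_TU$. Lemma 1(c) gives $\|X_tU-\bar U\|\le\delta$, and in particular $\|F-H\|\le\delta$. Write

$$RU-\bar U=R(U-X_tU)+R(X_tU-\bar U)+(R\bar U-\bar U).$$

The middle term has norm at most $\delta$. For the first term, $\mathbb ER=Y\preceq X_u$ gives

$$\mathbb E\|R(U-X_tU)\|^2\le2\sup_{\lambda\ge0}\Big(\frac{t\lambda}{1+t\lambda}\Big)^2\frac1{1+u\lambda}\le\frac{2t}u.$$

For the last term, use $P\bar U$ as a competitor in the definition of $Y$. By Lemma 1(b) and the bound $\mathcal E(g)\le s\|g\|^2$,

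$$\mathbb E\|R\bar U-\bar U\|^2=\langle\bar U,(I-Y)\bar U\rangle\le\|\bar U-P\bar U\|^2+u\mathcal E(P\bar U)\le\frac{2+u(4+4s)}T\le10\delta^2.$$

Thus $\mathbb E\|RU-\bar U\|^2=O(\delta^2)$.

Next, we decompose $F=F'+F''$ on all of $V^2$. On each block $A\times B$ of $R$ with $A\ne B$, apply Lemma 3. On the diagonal blocks, use the restriction of the decomposition that Lemma 3 gives for $V\times V$.

An off-diagonal block contributes at most $\delta\mu(A)\mu(B)$ to $\|F''\|_{\Box,R}$, and a diagonal block at most $\delta\mu(A)$. So $\|F''\|_{\Box,R}\le2\delta$. Let $J$ be the partition with one part, so that $\gamma(V,V)=\Gamma(J)$. Lemma 2 applies to both $Y$ and $J$. Together with Lemma 4, it gives

$$\mathbb E\|F'\|^2\le4\|F-H\|^2+2\delta^{-2}\big(\Gamma(Y)+\Gamma(J)\big)\le28\delta^2.$$

By Markov's inequality, $\|RU-\bar U\|+\|F'\|=O(\delta)$ with probability at least $1/2$. Fix such an outcome.

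Let $g$ be the function of values chosen in step 3. Then $Sg=g$, and $SU$ is the projection of $RU$ onto the range of $S$. Hence

$$\|RU-SU\|\le\|RU-g\|\le\|RU-P^*\bar U\|=O(\delta),$$

where the last step uses Lemma 1(b). It follows that $\|SW-M\|$ and $\|S\Phi-X_T\Phi\|$ are $O(\delta)$. Transposing and using Lemma 2 gives $\|WS-M\|=O(\delta)$. Since $W_S-SW=S(WS-SW)$, we obtain $\|W_S-M\|=O(\delta)$. Finally, (1) gives

$$\|W-W_S\|_{\Box,S}\le\|F'\|+\|F''\|_{\Box,R}+\|M-W_S\|=O(\delta).$$

□

We can now prove the main result. Its principal case is the family of all $\eta$-regular partitions, which is nonempty because it contains the partition into singletons.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/2$ and $\eta\le\epsilon^{C/\epsilon^2}$. Let $W$ be a weighted graph with features $\Phi$, where $\|\Phi\|\le1$. Let $\mathcal F$ be a nonempty family of $\eta$-regular partitions, the smallest of which has $k$ parts.*

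*Then there are a symmetric $W^*:V^2\to[0,1]$ and a function $\Phi^*:V\to\mathbb R^d$ such that every $P\in\mathcal F$ has a merging $S$ satisfying*

- *$S$ is $\epsilon$-regular and has at most $k$ parts;*
- *$\|W_S-W^*\|\le\epsilon$;*
- *$\|S\Phi-\Phi^*\|\le\epsilon$.*

*If $\eta\le2^{-C/\epsilon^4}$, then $W^*$ and $\Phi^*$ can be chosen invariant under every permutation of $V$ that preserves $\mu$, $W$, $\Phi$ and $\mathcal F$.*

*Proof.* Let $\delta$ be a small constant multiple of $\epsilon$. Put

$$s_j=2j+1,\qquad t_0=1,\qquad t_{j+1}=s_{j+1}^2\delta^{-10}t_j.$$

Write $X_t[\mathbf Q]$ for the smoother of a list $\mathbf Q$, and define

$$\psi_j:=\min_{\mathbf Q\in\mathcal F^{s_j}}\langle U,X_{t_j}[\mathbf Q]U\rangle.$$

By Lemma 1(a), this is a nonincreasing sequence in $[0,2]$. Take the first $j$ with $\psi_j-\psi_{j+1}\le\delta^2$. Then $j\le2\delta^{-2}$, so $t_{j+1}\le\delta^{-O(1/\delta^2)}$. For large $C$ we therefore have $\eta\le1/(16s_{j+1}^2t_{j+1}^3)$.

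Let $\mathbf Q$ attain $\psi_j$, and set $(W^*,\Phi^*)=U^*:=X_{t_j}[\mathbf Q]U$.

Given $P\in\mathcal F$, extend $\mathbf Q$ to a list $\mathbf Q'\in\mathcal F^{s_{j+1}}$ that contains $P$ and a member $P^*$ with $k$ parts. Then

$$X_{t_j}[\mathbf Q]\succeq X_{t_j}[\mathbf Q']\succeq X_{t_{j+1}}[\mathbf Q'],$$

and the quadratic forms of all three operators at $U$ lie in $[\psi_{j+1},\psi_j]$. So Proposition 1 applies to $\mathbf Q'$ with $t=t_j$ and $T=t_{j+1}$. Also, Lemma 1(c) gives $\|X_{t_{j+1}}[\mathbf Q']U-U^*\|\le\delta$. The three conclusions follow. Since $W_S$ is symmetric, symmetrizing $W^*$ does not increase the error.

For the last assertion, repeat the argument with $s_j=2^{j+1}$, which gives $t_{j+1}\le2^{O(1/\delta^4)}$. Any two minimizing lists now concatenate to a list of length $s_{j+1}$. By the same comparison, their functions $U^*$ are within $2\delta$ of each other. The average of $U^*$ over all minimizing lists is therefore also a valid choice, and it is invariant. □

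## 4 Feature Extraction and Link Prediction

We now apply Theorem 1 to the quantities that a practitioner computes from a partition. Throughout this section, $\eta\le\epsilon^{C/\epsilon^2}$.

A partition $S$ predicts a link between $x$ and $y$ with probability $W_S(x,y)$. The features extracted in (Xu et al., 2020) are the principal components of the covariance matrix $\Sigma_S$ of the part-wise means $S\Phi$. After suitable merging, the predictions and the covariance matrix are stable under both a change of partition and adversarial edge noise.

**Corollary 1.** *Let $W,W'$ be weighted graphs on $(V,\mu)$ with $\|W-W'\|_1\le\eta/3$. Let $P$ and $P'$ be $(\eta/3)$-regular for $W$ and $W'$ respectively. Then they have mergings $S,S'$, each $2\epsilon$-regular for its own graph, such that*

$$\|W_S-W'_{S'}\|\le3\epsilon,\qquad\|\Sigma_S-\Sigma_{S'}\|_{\rm trace}\le4\epsilon.$$

*Proof.* Passing between $W$ and $W'$ changes any irregularity by at most $2\eta/3$, and any density matrix by at most $\sqrt\eta\le\epsilon$ in $L^2$. So Theorem 1 applies to $W$ with $\mathcal F=\{P,P'\}$, and gives the first bound. The functions $S\Phi$ and $S'\Phi$ have the same mean, have norm at most $1$, and are within $2\epsilon$ of each other. Cauchy–Schwarz gives the second bound. □

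We can also give a criterion for uniqueness of the partitions themselves. Recall that the index of $P$ is $\|W_P\|^2$.

**Definition 2.** *A partition is $(\epsilon,\tau)$-irreducible if no $\epsilon$-regular merging lowers its index by more than $\tau^2$.*

**Corollary 2.** *Let $P$ and $Q$ be $\eta$-regular, and let $Q$ be $(\epsilon,\tau)$-irreducible.*

- *(a) If $P$ is also $(\epsilon,\tau)$-irreducible, then $\|W_P-W_Q\|\le2\epsilon+2\tau$.*
- *(b) Suppose that rows of $W_Q$ from different parts are at $L^2$ distance at least $\rho$. Then the parts of $P$ can be labeled by parts of $Q$ so that the mislabeled vertices have measure at most $4(2\epsilon+\tau)^2/\rho^2$.*

*Proof.* For a merging $S$ of $Q$, the loss of index is $\|W_Q-W_S\|^2$. So Theorem 1 gives $\|W_Q-W^*\|\le\epsilon+\tau$, and (a) follows. For (b), take a merging $S$ of $P$ with $\|W_S-W_Q\|\le2\epsilon+\tau$. Label each part by the row of $W_Q$ nearest to its row of $W_S$. At a mislabeled vertex, the rows of $W_S$ and $W_Q$ differ by at least $\rho/2$. □

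Taking $Q$ to be the planted partition of a large sample from a block model, part (b) gives community recovery from every regular partition. There is no restriction on the number of communities. Some irreducibility hypothesis is needed, because a regular merging of $Q$ is itself a possible output of the black box.

## 5 A Graph with Incompatible Regular Partitions

In this section, we show that the exponential loss in Theorem 1 cannot be avoided. We build two regular partitions that record almost the same position on a cycle. Regularity forces any merging to retain this position at finer and finer scales, until the difference between the two becomes visible. Asymptotic notation refers to $L\to\infty$.

Let $N=3\cdot2^L$, $r=N^3$ and $m=4rL$. A point $\omega=(\theta,\xi)$ of $\Omega:=\mathbb Z_N^r\times\{\pm1\}^r$ is a tuple of directed edges of the $N$-cycle, with tails $\theta$ and heads $\theta+\xi$. For $i\in[r]$ and $0\le j<2L$, put

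$$\chi_j(a):=e^{2\pi\sqrt{-1}\,2^ja/N},\qquad w_{ij}(\omega,\omega'):=\chi_j(\theta_i-\theta_i')\,\mathbb 1\{\xi_i=\xi_i'\}.$$

The value of $w_{ij}$ is unchanged if tails are replaced by heads. List the real and imaginary parts of these functions as $w_1,\dots,w_m$. For $\sigma\in\{\pm1\}^m$, define

$$K_\sigma:=\frac12+\frac12\,\mathrm{Im}\prod_{a=1}^m\Big(\cos m^{-1/2}+\sqrt{-1}\,\sigma_aw_a\sin m^{-1/2}\Big).$$

Every factor has modulus at most $1$, so $K_\sigma\in[0,1]$. For uniform $\sigma$,

$$\mathbb E_\sigma[\sigma_aK_\sigma]=\lambda m^{-1/2}w_a,\qquad\text{where }\lambda\to\frac1{2\sqrt e}>\frac14.\tag{6}$$

Let $b$ be the number of partitions of $\Omega$. Let $\Lambda$ be the smallest space $\mathbb F_{2^m}^{\,n}$ with $|\Lambda|^{1/2}\ge L2^mb^4$. We call its elements *regions*, and identify $\mathbb F_{2^m}$ with $\{\pm1\}^m$.

Take independent uniform $\alpha,\beta\in\Lambda$. For a nontrivial additive character $\psi$, the kernel $\psi(\alpha\cdot\beta)$ has operator norm $|\Lambda|^{-1/2}$. So for any $\Lambda_1,\Lambda_2\subset\Lambda$ and any $\sigma$,

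$$\big|\mathbb P(\alpha\in\Lambda_1,\beta\in\Lambda_2,\alpha\cdot\beta=\sigma)-2^{-m}\,\mathbb P(\alpha\in\Lambda_1,\beta\in\Lambda_2)\big|\le|\Lambda|^{-1/2}.$$

Summing these errors gives the following property.

> **(I)** Assign a pair of partitions of $\Omega$ to each $\alpha$, and another pair to each $\beta$. Replacing $\alpha\cdot\beta$ by an independent uniform $\sigma$ changes its joint law with the four partitions by at most $1/L$ in total variation.

The vertex set consists of layers. There are two copies $V_1,V_2$ of $\Lambda\times\Omega$, each of mass $1/3$. The remaining mass is shared equally by auxiliary layers $Z_0,\dots,Z_h$ and $Z_*=[r]\times\{\mathrm{Re},\mathrm{Im}\}$. The measure is uniform on each layer.

Here $|Z_0|=64$ and $|Z_{l+1}|=2^{|Z_l|/8}$, and $h$ is least with $2^{|Z_h|/8}\ge|\Lambda|$. Thus $h=O(\log^*L)$. The auxiliary layers imitate the iterated construction of (Gowers, 1997).

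By the Gilbert–Varshamov bound, there are $2^{|Z_l|/8}$ binary words indexed by $Z_l$ with pairwise relative distance at least $1/4$. Give distinct such words on $Z_l$ to the vertices of $Z_{l+1}$. Give distinct words on $Z_h$ to the vertices of $Z_*$, and likewise to the regions. A vertex of $V_1\cup V_2$ carries the word of its region. Define a symmetric $W$ as follows:

- between a vertex carrying a word on $Z_l$ and a vertex $z\in Z_l$, the weight is the $z$-th bit of the word;
- between $(\alpha,\theta,\xi)\in V_1\cup V_2$ and $(i,\mathrm{Re})\in Z_*$, it is $\frac12+\frac12\mathrm{Re}\,\chi_0(\theta_i)$, and similarly for $\mathrm{Im}$;
- between $(\alpha,\omega)\in V_1$ and $(\beta,\omega')\in V_2$, it is $K_{\alpha\cdot\beta}(\omega,\omega')$;
- all other weights are zero.

The partitions $P$ and $Q$ both split the auxiliary layers into singletons. On each of $V_1$ and $V_2$, the partition $P$ records the region and the tails, while $Q$ records the region and the heads.

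**Lemma 5.** *Both $P$ and $Q$ have irregularity less than $2^{-L}$.*

*Proof.* On a block inside $V_1\times V_2$, the vectors $\xi,\xi'$ are uniform and $W$ is a function of their coordinatewise product. Changing one coordinate of this product changes $W$ by at most $2Lm^{-1/2}$. So every nonconstant Fourier coefficient has modulus at most $Lm^{-1/2}\le1/N$. This bounds the operator norm of $W$ minus its mean on the block.

On a block between $V_1\cup V_2$ and $Z_*$, the weight varies by at most $2\pi/N$. Each of these two kinds of block has total mass at most $2/9$, and all other blocks are constant. The irregularity is therefore at most $\frac29(1+2\pi)/N<3/N$. □

Let $R$ be an $\epsilon$-regular merging of $P$ or of $Q$, and write $\vartheta$ for $\theta$ or $\theta+\xi$ accordingly. Let $R'$ refine $R$ by separating the layers, the vertices of $Z_0$, and the regions. A part $A$ of $R'$ in $V_1\cup V_2$ is then a subset of $\Omega$ determined by $\vartheta$. Put

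$$z_{ij}(A):=\mathbb E_A\chi_j(\vartheta_i),\qquad v_{ij}(A):=1-|z_{ij}(A)|^2=\tfrac12\,\mathbb E_{\omega,\omega'\in A}|\chi_j(\vartheta_i)-\chi_j(\vartheta_i')|^2.$$

Since $\chi_{j+1}=\chi_j^2$, we have

$$v_{i,j+1}(A)\le4v_{ij}(A).\tag{7}$$

In the next two statements, $i$ is uniform in $[r]$ and $A$ is the part of a random vertex of $V_1\cup V_2$.

**Lemma 6.** *For some $\delta=2^{O(h)}\epsilon$,*

$$\|W_{R'}-W_R\|_1\le\delta,\qquad\|WR'-W_{R'}\|_1\le\delta,\qquad\mathbb E\,v_{i0}(A)\le\delta+O(1/N).$$

*Proof.* Let $R_1$ refine $R$ by the layers and the vertices of $Z_0$ only. Each part splits into $O(h)$ pieces, so (2) gives

$$\|WR_1-W_R\|_1\le4\|W-W_R\|_{\Box,R_1}=O(h^2\epsilon).$$

For a layer $X$, draw $x\in X$ and then $x'$ from the $R_1$-part of $x$. If $X$ is auxiliary, let $e(X)$ be the probability that $x\ne x'$. Otherwise, let it be the probability that their regions differ. Then $e(Z_0)=0$. Since $W_R(x,\cdot)=W_R(x',\cdot)$, every auxiliary layer $Z$ satisfies

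$$\mathbb E_{x,x'}\mathbb E_{z\in Z}|W(x,z)-W(x',z)|\le2\,\mathbb E_{X\times Z}|W-W_R|\le2e(Z)+O(h^4\epsilon).\tag{8}$$

If $X$ carries words on $Z$, the left side is at least $e(X)/4$. By induction, $e(X)\le2^{O(h)}\epsilon$ for every layer.

It follows that $\|WR'-WR_1\|_1\le2^{O(h)}\epsilon$, and hence $\|WR'-W_R\|_1\le2^{O(h)}\epsilon$. Applying $R'$ in the first variable gives the first claim. The triangle inequality gives the second.

Finally, take $Z=Z_*$ and $X\in\{V_1,V_2\}$ in (8). The left side is at least $\frac18\mathbb E|\chi_0(\theta_i)-\chi_0(\theta_i')|^2$. Refinement does not increase average variance, and $|\chi_0(\vartheta_i)-\chi_0(\theta_i)|=O(1/N)$. This gives the third claim. □

So a regular merging retains the coarsest scale. We now show that it retains all of them.

**Lemma 7.** *If $\epsilon\le2/(\sqrt L\log L)$, then $\mathbb E\max_jv_{ij}(A)=o(1)$.*

*Proof.* Draw independent vertices $(\alpha,\omega)\in V_1$ and $(\beta,\omega')\in V_2$, with $R'$-parts $A$ and $B$. Define

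$$\Theta(\sigma):=\mathbb E_{B}K_\sigma(\omega,\cdot)-\mathbb E_{A\times B}K_\sigma.$$

Lemma 6 gives $\mathbb E|\Theta(\alpha\cdot\beta)|\le9\delta$. By (I), an independent uniform $\sigma$ satisfies $\mathbb E|\Theta(\sigma)|\le9\delta+1/L$.

On $B$, the directions are uniform and independent of $\vartheta'$. So by (6), the degree-one Fourier coefficients of $\Theta$ are the real and imaginary parts of $\lambda\nu_{ij}/(2\sqrt m)$, where

$$\nu_{ij}:=\big(\chi_j(\vartheta_i)-z_{ij}(A)\big)\overline{z_{ij}(B)}.$$

The Euclidean norm of these coefficients equals $\mathbb E_\sigma[\Theta\ell]$ for some linear form $\ell$ with $\mathbb E\ell^2=1$. Split this expectation at $|\ell|=2\sqrt{\log L}$. Since $|\Theta|\le1$, Hoeffding's inequality and Cauchy–Schwarz bound it by $2\sqrt{\log L}\,\mathbb E_\sigma|\Theta|+\sqrt2/L$.

On the other hand, the norm is at least $\frac{\lambda}{4\sqrt L}\mathbb E_i\max_j|\nu_{ij}|$. As $2^{O(h)}=o(\sqrt{\log L})$, we conclude that

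$$\mathbb E\max_j|\nu_{ij}|=O\big(\sqrt{L\log L}\,(\delta+1/L)\big)=o(1).$$

Since $|\nu_{ij}|\le2$, we have $\mathbb E_{\omega\in A}|\nu_{ij}|\ge\frac12v_{ij}(A)(1-v_{ij}(B))$. The same argument applies with $V_1$ and $V_2$ exchanged. Therefore

$$\mathbb E\max_j\big[v_{ij}(A)(1-v_{ij}(B))+v_{ij}(B)(1-v_{ij}(A))\big]=o(1).\tag{9}$$

Fix $0<\tau\le1/8$. By Lemma 6, both $v_{i0}(A)$ and $v_{i0}(B)$ are at most $\tau$ with probability $1-o(1)$. Suppose that one of the two variances later exceeds $\tau$, and take the first such $j$. By (7), both are then at most $1/2$, so the bracket in (9) is at least $\tau/2$. This event has probability $o(1)$. Since $\tau$ was arbitrary, the lemma follows. □

**Theorem 2.** *There is an absolute constant $C$ such that, for all large $L$, some simple graph has two $2^{-L}$-regular partitions $P,Q$ with the following properties.*

- *(a) If $R$ and $S$ are $(\sqrt L\log L)^{-1}$-regular mergings of $P$ and $Q$ respectively, then $\|W_R-W_S\|\ge1/30$.*
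- *(b) Let $R$ be a $C^{-\log^*L}$-regular merging of $P$, and let $S$ be any merging of $Q$. Under any matching of parts of $R$ with parts of $S$, fewer than half of the vertices have their two parts matched.*

*Proof.* We first prove both statements for the weighted graph above, allowing the mergings twice the stated irregularity.

(a) Draw vertices of $V_1$ and $V_2$ as before. Let $A,B$ be their parts in $R'$, and $\tilde A,\tilde B$ their parts in $S'$. The value of $W_{R'}-W_{S'}$ at this pair is $\Xi(\alpha\cdot\beta)$, where

$$\Xi(\sigma):=\mathbb E_{A\times B}K_\sigma-\mathbb E_{\tilde A\times\tilde B}K_\sigma.$$

The degree-one coefficients of $\Xi$ are $\lambda/(2\sqrt m)$ times the real and imaginary parts of

$$z_{ij}(A)\overline{z_{ij}(B)}-z_{ij}(\tilde A)\overline{z_{ij}(\tilde B)}.$$

By Lemma 7, this quantity equals $\chi_j(\theta_i-\theta_i')\big(1-\chi_j(\xi_i-\xi_i')\big)$ up to a mean-square error $o(1)$.

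If $j\ge L$ and $\xi_i\ne\xi_i'$, then $\chi_j(\xi_i-\xi_i')$ is a primitive cube root of unity. So the mean square, averaged over the $m/2$ pairs $(i,j)$, is at least $3/4-o(1)$. Bessel's inequality and (I) give

$$\|W_{R'}-W_{S'}\|^2\ge\frac29\cdot\frac{\lambda^2}{4m}\cdot\frac m2\cdot\frac34-o(1)\ge\frac1{768}-o(1).$$

By Lemma 6, $\|W_R-W_S\|>1/29$ for large $L$.

(b) For large $C$, Lemma 6 gives $\mathbb Ev_{i0}(A)=o(1)$. Define the core of a part $A$ of $R'$ by

$$A^\circ:=\{\omega\in A:\mathbb E_i|\chi_0(\theta_i)-z_{i0}(A)|^2\le1/16\}.$$

The cores cover all but $o(1)$ of $V_1\cup V_2$. Any two points of one core satisfy $\mathbb E_i|\chi_0(\theta_i)-\chi_0(\theta_i')|^2\le1/4$.

Work in one region of $V_1$ or $V_2$, with uniform measure $\pi$ on $\Omega$. There $PQP$ is the walk that adds a difference of two independent signs to each $\theta_i$, independently over $i$. After $N^2$ steps, each $|\chi_0(\theta_i)-\chi_0(\theta_i')|^2$ lies in $[0,4]$ and has mean at least $1$. By Hoeffding's inequality, a walk started in $A^\circ$ ends in $A^\circ$ with probability at most $e^{-r/16}$.

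For a nonempty core, let $f=\mathbb 1_{A^\circ}/\sqrt{\pi(A^\circ)}$. Since $Pf=f$ and $PQP\succeq0$, Jensen's inequality gives

$$\|Qf\|^{2N^2}=\langle f,PQPf\rangle^{N^2}\le\langle f,(PQP)^{N^2}f\rangle\le e^{-r/16}.$$

Hence every union $\tilde A$ of $Q$-parts satisfies

$$\pi(A^\circ\cap\tilde A)\le e^{-N/32}\sqrt{\pi(A)\pi(\tilde A)}.$$

Sum over the matched pairs using Cauchy–Schwarz, and average over the regions. The matched vertices of $V_1\cup V_2$ have measure $o(1)$, so all matched vertices have measure at most $1/3+o(1)$.

Finally, replace each vertex by a set of size proportional to its mass, and draw edges independently with probabilities $W$. As the sets grow, the cut norm of the difference from $W$ tends to zero in probability. The partitions $P$ and $Q$ have a fixed finite set of mergings, so all their irregularities and density matrices converge. Lemma 5 and the slack above therefore transfer both statements to a simple graph. □

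Part (a) shows that Theorem 1 fails for $\eta=\exp(-c\,\epsilon^{-2}/\log^2(1/\epsilon))$, for an absolute $c>0$ and all small $\epsilon$. Part (b) explains why Theorem 1 compares densities. For the merged partitions to agree as sets, $1/\eta$ would have to be at least a tower of height $\Omega(\log(1/\epsilon))$.

## 6 Conclusion

Sections 2 and 3 showed that all sufficiently regular partitions of a graph contain approximately the same regular block model, which is reached by merging parts. Section 4 deduced stability of link predictions and feature covariances, uniqueness of irreducible partitions, and community recovery with irregular pairs allowed. Section 5 showed that the regularity required is $\exp(-\epsilon^{-2+o(1)})$.

Two points remain open. Our bounds on $\log(1/\eta)$ differ by a factor of order $\log^3(1/\epsilon)$, and by more in the invariant version. Also, Algorithm 1 uses several regular partitions, and we do not know how to find the common model efficiently from one partition alone.
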